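# The Statistical Cost of Approximate Nearest Neighbor Search Among Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

When probability distributions are observed through samples, their neighbors can be found by mapping each sample to a point and running a $(1+\varepsilon)$-approximate search. Cheng, Panagiotelis and Hyndman do this with histograms. We determine the best worst-case accuracy of this approach, up to constant factors, in Hellinger and total variation distance. There are $N$ distributions on a large number $k$ of bins, each with $n$ draws, where $nk^2\le N\le\exp(k^{1/10})$ and $0\le\varepsilon\le1$. Each point may depend on its own sample, the pooled counts and a random seed. Every answer the search is allowed to give must be within a fixed factor $A\ge5$ of the nearest distribution, up to an additive error. In Euclidean or Manhattan space of dimension $T\ge\log^2N$, the minimax error is the histogram rate with $n$ multiplied by $\log(2+\min\{k,T,1/\varepsilon\})$. Over all metric spaces, for $n\ge k$, the multiplier is $\min\{\log k,A^{(2\log2)/\varepsilon}\}$. At any fixed positive tolerance, therefore, no such embedding improves on the histogram by more than a constant factor, although a single distance can be estimated at a faster rate.

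## 1 Introduction

Most manifold learning algorithms start from a nearest neighbor graph. On a statistical manifold the vertices of this graph are probability distributions, usually known only through samples. Cheng et al. (2021) avoid comparing all pairs by turning each sample into a histogram on common bins. The estimated Hellinger and total variation distances are then Euclidean and Manhattan distances, and a k-d tree can search for neighbors with a tolerance $\varepsilon$ (Arya et al., 1998). They study consistency for a fixed pair of distributions, and report little loss of quality at $\varepsilon=1$. Related embeddings are given by Abdullah et al. (2015) and Sutherland et al. (2015).

There appears to be room for improvement. With $k$ bins and $n$ draws per distribution, the histogram has error of order $\sqrt{k/n}$. The best estimators of a single distance behave as if they had $n\log k$ draws, when $\log n$ and $\log k$ are comparable. This is due to Valiant and Valiant (2011) and Jiao et al. (2018) for total variation, and to Han et al. (2016) for squared Hellinger distance. Canonne et al. (2021) treat the corresponding testing problem in total variation. We ask how much of this gain survives when the comparisons must be made by a nearest neighbor search.

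Our main contribution is an answer with matching upper and lower bounds. Fix $A\ge5$, let $k$ be large, and suppose that $nk^2\le N\le\exp(k^{1/10})$ and $0\le\varepsilon\le1$. We require that, with probability $1-1/N$, every approximate neighbor of a given unit be at most $A$ times as far from it as the nearest distribution, plus an additive error. Write
$$r(L)=\min\{1,\sqrt{k/(nL)}\}.$$
In Euclidean or Manhattan space of dimension $T\ge\log^2N$, the least possible error has order
$$r\big(\log(2+\min\{k,T,1/\varepsilon\})\big)\qquad\text{(Theorem 1).}$$
This includes exact search with coordinates of unlimited precision. If any metric space may be used, the order is
$$A^{-(\log2)/\varepsilon}\,r(1)+r(\log k)\qquad\text{(Theorem 2).}$$
At a fixed positive tolerance, the triangle inequality alone thus forces the histogram rate $r(1)$.

The model has three restrictions. A unit's point depends on the other samples only through their pooled counts, as in Cheng et al. (2021). The search is a black box that may return any neighbor within its tolerance. The error is a worst case over distributions, with no promise that they densely sample a manifold.

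The closest earlier trade-off is that of Andoni et al. (2018). They relate the sample size to the precision with which a Euclidean distance must be known in order to distinguish $P=Q$ from $P$ far from $Q$. They show that two parties need $\tilde\Theta(k^2/n^2)$ bits of communication for this task. The logarithmic factors hidden in that bound are as large as the whole effect studied here. Our trade-off is also exponential: a small constant error with $n=k/L$ requires $T$ and $1/\varepsilon$ to be $e^{\Omega(L)}$. Aamand et al. (2023, 2024) study query time when the stored distributions are known and only the query is sampled, with lower bounds in the list-of-points model. We know of no earlier result giving the minimax dependence on tolerance or dimension, or a lower bound beyond $r(\log k)$ for all metric spaces.

Our upper bounds use the principle of estimating a smooth approximation without bias (Lepski et al., 1999). The lower bound in Theorem 1 develops moment matching (Wu and Yang, 2016). We construct three units in which the correlation between a query and its neighbor is cancelled by a rare correlation of opposite sign. The halfspace containers of Braverman et al. (2019) then reduce a comparison of distances to testing against independence with a short message (Ahlswede and Csiszár, 1986). The new lower bound in Theorem 2 has a different source. Samples from two unrelated distributions can be coupled with a third sample that looks like a replicate of each.

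Section 2 defines the problem and the distance estimator. Section 3 treats Euclidean and Manhattan space, and Section 4 treats arbitrary metric spaces. Section 5 applies the results to the histogram embedding, and Section 6 concludes.

## 2 Distance estimation for nearest neighbor searching

### 2.1 Notation

Unit $i\in\{1,\dots,N\}$ has a distribution $P_i$ on $\{1,\dots,k\}$ and a sample of $n$ draws from it. All draws are independent. The letter $D$ stands for either of
$$H(P,Q)=\Big(\tfrac12\sum_a\big(\sqrt{P(a)}-\sqrt{Q(a)}\big)^2\Big)^{1/2},\qquad TV(P,Q)=\tfrac12\sum_a|P(a)-Q(a)|.$$
We write $D=\Delta^b$, where $(\Delta,b)=(H,1)$ or $(\sqrt{TV},2)$, and abbreviate $D_{ij}=D(P_i,P_j)$ and $\Delta_{ij}=\Delta(P_i,P_j)$.

An *embedding scheme* assigns to each unit $i$ a point of a metric space $(\mathcal M,d)$. The point is an arbitrary function of $i$, the sample of unit $i$, the pooled bin counts of all $Nn$ draws, and a common random seed independent of the data. Let $d_{ij}$ be the distance between the points of units $i$ and $j$. A unit $j\ne i$ is an *$\varepsilon$-neighbor* of $i$ if $d_{ij}\le(1+\varepsilon)\min_{l\ne i}d_{il}$.

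The scheme has *error $\alpha$ at tolerance $\varepsilon$* if, for all $P_1,\dots,P_N$ and each $i$, with probability at least $1-1/N$ every $\varepsilon$-neighbor $j$ of $i$ satisfies
$$D_{ij}\le A\min_{l\ne i}D_{il}+\alpha.\tag{1}$$
Let $\alpha(\mathcal M,\varepsilon)$ be the infimum of the errors of schemes into $\mathcal M$. Let $\alpha_{\rm met}(\varepsilon)$ be its infimum over all metric spaces.

**Standing assumptions.** The factor $A\ge5$ is fixed, $k$ is sufficiently large in terms of $A$, and
$$n\ge1,\qquad nk^2\le N\le\exp(k^{1/10}),\qquad 0\le\varepsilon\le1.$$
We put $1/0=\infty$ and use natural logarithms. The letters $c,C$ denote positive absolute constants that may change between occurrences. Constants implied by $\lesssim$ and $\asymp$ depend only on $A$.

The empirical distribution $\hat P_i$ satisfies $\mathbb E\exp\{t\,\mathrm{KL}(\hat P_i\|P_i)\}\le(1-t/n)^{-(k-1)}$ for $0\le t<n$ (Agrawal, 2020). Taking $t=n/2$ and using $D^2\le\mathrm{KL}/2$ shows that, with probability at least $1-Ne^{-k}$,
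$$D(\hat P_i,P_i)\le\sqrt2\,r(1)\quad\text{for all }i.\tag{2}$$

### 2.2 Estimator of Hellinger and total variation distance

For Hellinger distance and $z\ge0$, define
$$\mathcal H=\mathbb R,\qquad\Phi(z)=z,\qquad s(z)=1,\qquad\mathcal Tf=\frac2\pi\int_0^\infty\frac{f(\omega)}{\omega^2}\,d\omega.$$
For total variation, define
$$\mathcal H=L^2((0,\infty),2t\,dt),\quad\Phi(z)=\mathbf 1_{(0,z)},\quad s(z)=\sqrt{1+z},\quad(\mathcal Tf)(t)=\frac2\pi\int_0^\infty\frac{f(\omega)}{\omega}\sin(\omega t)\,d\omega.$$
In both cases $\mathcal T[1-\cos\omega z]=\Phi(z)$. The quantity $\|\Phi(z)-\Phi(z')\|^2$ equals $(z-z')^2$ in the first case and $|z^2-z'^2|$ in the second. With $z_{ia}=\sqrt{nP_i(a)/4}$, it follows that
$$\Delta_{ij}^2=\frac2n\sum_a\|\Phi(z_{ia})-\Phi(z_{ja})\|^2.\tag{3}$$

Fix $L\ge1$. Let $\chi$ be the continuous function that equals one on $[0,\sqrt L/2]$, vanishes beyond $\sqrt L$, and is linear in between. For a count $x$, set
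$$u_x(\omega)=\sum_{j=0}^x\frac{(-\omega^2)^j}{(2j)!}\frac{x!}{(x-j)!},\qquad G(x)=\mathcal T[\chi(1-u_x)].$$

Unit $i$ takes two disjoint blocks of its sample, with independent $\mathrm{Poi}(n/4)$ sizes. If the sample is too short, which has probability at most $e^{-n/6}$, it uses empty blocks. Apart from this event, the block counts $X_{ia},X'_{ia}$ can be coupled to agree with independent $\mathrm{Poi}(z_{ia}^2)$ variables. Put
$$v_i=\sqrt{2/n}\,\big(G(X_{ia})\big)_{a\le k},\qquad V_i=\tfrac12\|v_i-v_i'\|^2,$$
where $v_i'$ is computed in the same way from the second block. The estimator is
$$\hat\Delta_{ij}=\sqrt{\max\{S_{ij},0\}},\qquad S_{ij}=\|v_i-v_j\|^2-V_i-V_j.$$

### 2.3 Proof of accuracy

**Lemma 1.** *If $X\sim\mathrm{Poi}(z^2)$, then $\mathbb Eu_X(\omega)=\cos\omega z$. For $\omega\ge0$, the function $e_x(\omega)=u_x(\omega)-\cos(\omega\sqrt x)$ satisfies*
$$|e_x(\omega)|\le e^{\omega^2/4}-1,\qquad|e_x'(\omega)|\le\sqrt x\,(e^{\omega^2/4}-1).$$

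*Proof.* The first claim holds because the $j$th factorial moment of $X$ is $z^{2j}$. The bounds are trivial for $x=0$. For $x\ge1$, comparing coefficients gives $u_x''-\frac\omega2u_x'+xu_x=0$. Thus $Y=u_x-\mathrm iu_x'/\sqrt x$ satisfies
$$Y(0)=1,\qquad Y'=\mathrm i\sqrt x\,Y+\tfrac{\mathrm i\omega}2\operatorname{Im}Y.$$
The function $g=Ye^{-\mathrm i\omega\sqrt x}$ therefore has $|g'|\le\frac\omega2|g|$. Gronwall's inequality gives $|g|\le e^{\omega^2/4}$, and integration gives $|g-1|\le e^{\omega^2/4}-1$. Now take real and imaginary parts of $Y-e^{\mathrm i\omega\sqrt x}$. ∎

**Lemma 2.** *Let $X\sim\mathrm{Poi}(z^2)$ and $\Gamma(z)=\mathbb EG(X)$. Then $\|\Gamma(z)-\Phi(z)\|^2$ is at most $C/L$ for Hellinger distance, and at most $C(z/\sqrt L+1/L)$ for total variation. For $q\ge2$,*
$$\big(\mathbb E\|G(X)-\Gamma(z)\|^q\big)^{1/q}\le e^{CL}q\,s(z).$$

*Proof.* Lemma 1 and Fubini's theorem give $\Gamma(z)=\mathcal T[\chi(1-\cos\omega z)]$. For Hellinger distance, the bias is at most $\frac4\pi\int_{\sqrt L/2}^\infty\omega^{-2}d\omega$.

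For total variation, suppose that $g=f/\omega$ is absolutely continuous, with $g(0)=0$ and $g,g'\in L^2(0,\infty)$. Cauchy–Schwarz and Plancherel's theorem give
$$\|\mathcal Tf\|^2\le2\|\mathcal Tf\|_{L^2(dt)}\|t\,\mathcal Tf\|_{L^2(dt)}=\tfrac4\pi\|g\|_2\|g'\|_2.\tag{4}$$
For $f=(1-\chi)(1-\cos\omega z)$, the function $g$ vanishes below $\sqrt L/2$. It also satisfies $|g|\le2/\omega$ and $|g'|\le z/\omega+C/\omega^2$. This proves the bias bound.

Next, $G(x)-\Gamma(\sqrt x)=-\mathcal T[\chi e_x]$. On the support of $\chi$ we have $|e_x|\le\omega^2e^L$ and $|e_x'|\le\sqrt x\,\omega^2e^L$. The definition of $\mathcal T$ in the Hellinger case, and (4) in the other, bound the norm of this difference by $e^{CL}s(\sqrt x)$. Applying the bias bound at $\sqrt X$ and at $z$ gives
$$\|G(X)-\Gamma(z)\|\le e^{CL}s(\sqrt X)+\|\Phi(\sqrt X)-\Phi(z)\|+Cs(z).$$
The Poisson moment bound $\|X-z^2\|_q\le Cq(1+z)$ implies $\|\sqrt X-z\|_q\le Cq$. These two bounds finish the proof. ∎

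**Lemma 3.** *There is an absolute $c_1\in(0,1)$ with the following property. Let $1\le L\le c_1\log k$ and $k\le nL$, and put $\beta=r(L)^{1/b}$. With probability at least $1-1/(2N)$, for all $i\ne j$,*
$$|\hat\Delta_{ij}-\Delta_{ij}|\le C\beta,\qquad V_i\le e^{CL}\beta^2.$$

*Proof.* Since $Ne^{-n/6}\le1/(4N)$, we may work with Poisson counts. Write $v_i=\bar v_i+\xi_i$ with $\bar v_i=\mathbb Ev_i$, and let $g_{ij}=\|\bar v_i-\bar v_j\|$. We have $\sum_az_{ia}^2\le n$ and $\sum_az_{ia}\le\sqrt{kn}$. Hence (3) and Lemma 2 give $|g_{ij}-\Delta_{ij}|\le C\beta$. The same two sums give
$$\frac1n\sum_as(z_{ia})^2\le CL\beta^2,\qquad\frac1n\Big(\sum_as(z_{ia})^4\Big)^{1/2}\le\frac{CL\beta^2}{\sqrt k}.\tag{5}$$
In particular, $\mathbb EV_i=\mathbb E\|\xi_i\|^2\le e^{CL}\beta^2$. Now decompose
$$S_{ij}-g_{ij}^2=2\langle\bar v_i-\bar v_j,\xi_i-\xi_j\rangle+\big(\|\xi_i-\xi_j\|^2-V_i-V_j\big).$$
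Both terms on the right, and also $V_i-\mathbb EV_i$, are sums over bins of independent centered variables. Such sums satisfy $\|\sum_aW_a\|_q^2\le(q-1)\sum_a\|W_a\|_q^2$ for $q\ge2$ (Rio, 2009).

Take $q=4\log N$ and $\kappa^2=e^{CL}q^3\beta^2/\sqrt k$. By Lemma 2 and (5), the $L^q$ norms of these three sums are at most $\kappa g_{ij}/e$, $\kappa^2/e$ and $\kappa^2/e$. For the first we use $\max_as(z_{ia})^2\le(\sum_as(z_{ia})^4)^{1/2}$. By Markov's inequality, outside an event of probability $3N^{-2}$,
$$|S_{ij}-g_{ij}^2|\le\kappa g_{ij}+\kappa^2,\qquad|V_i-\mathbb EV_i|\le\kappa^2$$
for all $i\ne j$. The first inequality implies $|\hat\Delta_{ij}-g_{ij}|\le2\kappa$. Finally, $q\le4k^{1/10}$, so $\kappa\le\beta$ when $c_1$ is small and $k$ is large. ∎

## 3 Nearest neighbor searching in Euclidean and Manhattan space

### 3.1 Reduction to three units

Call $\lambda\in[0,\infty)^{k-1}$ *admissible* if its sum $|\lambda|$ is at least $\max\{2n,\sqrt k\}$. It defines the distribution $\lambda/|\lambda|$, with no mass on bin $k$. The following lemma holds in every metric space.

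**Lemma 4.** *Suppose that a scheme into $\mathcal M$ has error $\alpha$ at tolerance $\varepsilon$. Then there are random maps $\psi_1,\psi_2,\psi_3$ from count vectors to $\mathcal M$ with the following property. Let $\lambda_1,\lambda_2,\lambda_3$ be admissible, and put $P_i=\lambda_i/|\lambda_i|$. Let $X_1,X_2,X_3$ have independent Poisson entries with these means, independently of the maps, and write $d_{ij}=d(\psi_i(X_i),\psi_j(X_j))$. If an ordering $(i,j,l)$ of $\{1,2,3\}$ satisfies*
$$AD_{ij}+\alpha<\min\{D_{il},1/2\},\tag{6}$$
*then $d_{il}>(1+\varepsilon)d_{ij}$ with probability at least $1-C/\sqrt k$.*

*Proof.* Let $U$ be the equal mixture of the uniform distribution and the point mass at bin $k$. Give units $4,\dots,N$ the distribution $U$. Then $D(U,P_i)\ge1/2$ for $i\le3$, so $j$ is the only unit that satisfies (1). When the scheme succeeds, $j$ is the exact nearest neighbor of $i$ and $l$ is not an $\varepsilon$-neighbor. This is the required inequality.

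We next remove the dependence on the pooled counts. Add one observation in bin $a$ to a $\mathrm{Mult}(M,U)$ vector. The resulting law has likelihood ratio $Z_a/((M+1)U(a))$ with respect to $Z\sim\mathrm{Mult}(M+1,U)$. This ratio has variance at most $2k/M$, so the two laws are within $\sqrt{k/M}$ in total variation.

Condition on the first three samples and add their $3n$ observations one at a time. The pooled counts are then within $C\sqrt{nk/N}\le C/\sqrt k$ of $\mathrm{Mult}(Nn,U)$. At this cost, we replace them by an independent vector with that law.

Finally, $\psi_i$ puts the observations counted by $X_i$ in random order and applies the scheme to the first $n$ of them. These are independent draws from $P_i$. Fewer than $n$ are available with probability at most $e^{-|\lambda_i|/8}$, and in that case $\psi_i$ takes an arbitrary value. ∎

### 3.2 Construction of the priors

Fix an integer $J\ge1$, a number $0<\theta\le1/2$ and $z_0\ge0$. Put $J'=J+\frac12$ and $w=(4J')^{-1/2}$. An *offset* $u\in\mathbb C$ stands for the Poisson mean $|z_0+wu|^2$. For a finite signed measure $\mu$ on offsets, write
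$$\bar\mu(x)=\int f_x(|z_0+wu|)\,\mu(du),\qquad f_x(\zeta)=e^{-\zeta^2}\zeta^{2x}/x!.$$
Let $\upsilon$ be the uniform distribution on the boundary of the square $\{|\operatorname{Re}u|\le J',\ |\operatorname{Im}u|\le J'\}$. Let $\sigma=\delta_\theta-\delta_0$.

The next lemma imitates $\sigma$ by a measure of small mass, with an error bound at every count. It uses sampling with a Gaussian multiplier, as in Schmeisser and Stenger (2007).

**Lemma 5.** *There are positive measures $\nu_+,\nu_-$ of equal mass on $\{-J,\dots,J\}$ such that $\nu=\nu_+-\nu_-$ satisfies*
$$|\bar\sigma(x)-\bar\nu(x)|\le Ce^{-J/2}\big(\bar\delta_0(x)+\bar\upsilon(x)\big)\quad\text{for all }x,$$
*and $\int(1+u^2)\,d\nu_\pm\le C\theta$. If $z_0=0$, the last bound can be replaced by $C\theta^2$.*

*Proof.* Put $g(u)=f_x(z_0+wu)-f_x(z_0)$ and
$$W(u)=\Big(\frac{\sin(u/4)}{u/4}\Big)^4e^{-u^2/J'}.$$
Since $g$ is entire and $g(0)=0$, the residue theorem on the square gives
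$$g(\theta)-\sum_{0<|j|\le J}c_jg(j)=\frac{\sin\pi\theta}{2\pi\mathrm i\,W(\theta)}\oint\frac{g(u)W(u)}{(u-\theta)\sin\pi u}\,du,\tag{7}$$
where
$$c_j=\frac{(-1)^j\sin(\pi\theta)\,W(j)}{\pi W(\theta)(\theta-j)},\qquad|c_j|\le C\theta|j|^{-5}.$$
If $z_0=0$, then $g$ is even. We may then replace $c_j$ by $(c_j+c_{-j})/2$, whose absolute value is at most $C\theta^2|j|^{-6}$. Take $\nu=\sum_jc_j(\delta_j-\delta_0)$, and split each summand into its positive and negative parts. This gives $\nu_\pm$, and the left side of (7) is $\bar\sigma(x)-\bar\nu(x)$.

Let $u=t+\mathrm iy$ lie on the contour. The identity $|f_x(\zeta)|=e^{2(\operatorname{Im}\zeta)^2}f_x(|\zeta|)$ gives
$$|f_x(z_0+wu)|\le e^{|y|/2}f_x(|z_0+wu|).$$
Also $|W(u)|\le e^{2|y|-t^2/J'}$, $|\sin\pi u|\ge ce^{\pi|y|}$ and $|u-\theta|\ge J$. The exponential factors combine to
$$\exp\{-(\pi-\tfrac52)|y|-t^2/J'\}\le e^{-J/2},$$
because $|y|=J'$ or $|t|=J'$. The contour has length $8J'$ and $W(\theta)\ge c$, so the claim follows. ∎

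**Lemma 6.** *There are $J_A,c_A>0$, depending only on $A$, such that the following holds for every integer $J_A\le J\le k^{1/4}$. There is a random triple $(\lambda_1,\lambda_2,\lambda_3)$ of admissible vectors with two properties.*

*(a) With probability at least $0.97$, condition (6) holds for $(i,j,l)=(1,2,3)$ and $\alpha=c_Ar(J)$.*

*(b) Let $\mathbb P_+$ be the law of the resulting Poisson counts, and let $\mathbb P_-$ be the law with units 2 and 3 exchanged. The bins are independent, and bin $k-1$ has the same law under both. In each of the first $k-2$ bins, the three counts have probability mass function*
$$(1-\tau)\mu(x,y,y')+\tau\,p(x)p(y)p(y')\big(1\pm h(x,y,y')\big).\tag{8}$$
*Here $0<\tau<1$, both $\mu$ and $p$ are probability mass functions, and $|h|\le\gamma:=Ce^{-J/4}\le1$. Moreover, $\sum_xp(x)h=0$ and $\sum_{y,y'}p(y)p(y')h=0$.*

*Proof.* We will choose $\theta$ small in terms of $A$, and then $J_A$ large in terms of $\theta$. Put $n_0=\max\{n,kw^2\}$ and $r_0=r(4J')$. Set
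$$(z_0,\vartheta,\ell)=\begin{cases}(0,\ \theta^2,\ w^2)&\text{for Hellinger distance},\\(\sqrt{n_0/k},\ \theta,\ w\sqrt{n_0/k})&\text{for total variation}.\end{cases}$$
In both cases $\vartheta=\theta^{2/b}$ and $k\ell/n_0=r_0^{2/b}$. Lemma 5 gives $\int(1+u^2)\,d\nu_\pm\le C\vartheta$.

For small $\theta$, there is a probability measure $\rho$ on the closed square with
$$4\rho\ge\delta_0+\delta_\theta+\upsilon+\nu_++\nu_-.$$
Give bin $k-1$ the mean $2n_0$ in all three units, which ensures admissibility. In each of the first $k-2$ bins, independently, draw the three offsets from the normalization of
$$\delta_\theta\otimes\delta_\theta\otimes\delta_0+\delta_0\otimes\delta_0\otimes\delta_\theta+\sum_\pm\big(\nu_\pm\otimes\nu_\mp\otimes\delta_0+\nu_\pm\otimes\delta_0\otimes\nu_\pm\big)+e^{-J/4}\rho^{\otimes3}.\tag{9}$$
The total mass $Z$ of (9) lies between 2 and 3.

*Proof of (b).* Subtract from (9) its image under the exchange of units 2 and 3. The result is
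$$(\sigma\otimes\sigma-\nu\otimes\nu)\otimes\delta_0-(\sigma\otimes\delta_0\otimes\sigma-\nu\otimes\delta_0\otimes\nu).\tag{10}$$
Let $p=\bar\rho$. Each of $|\bar\sigma|$, $|\bar\nu|$ and $\bar\delta_0$ is at most $4p$, and Lemma 5 gives $|\bar\sigma-\bar\nu|\le Ce^{-J/2}p$. The two count distributions $\mu_\pm$ in one bin therefore satisfy $|\mu_+-\mu_-|\le Ce^{-J/2}p^{\otimes3}$.

Their average is at least $\tau p^{\otimes3}$, where $\tau=e^{-J/4}/Z$. This gives (8) with $h=(\mu_+-\mu_-)/(2\tau p^{\otimes3})$. The two sums vanish by (10), since $\sigma$ and $\nu$ have total mass zero.

*Proof of (a).* Define the cost of two offsets $u,u'$ to be $\|\Phi(|z_0+wu|)-\Phi(|z_0+wu'|)\|^2$. The cost of $(u,0)$ is at most $2\ell(1+|u|^2)$, and the cost of $(\theta,0)$ is at least $\vartheta\ell$.

Units 1 and 2 agree under the first two terms of (9). Their expected cost per bin is therefore at most $C(\vartheta^2+J^2e^{-J/4})\ell$, which is at most $C\vartheta^2\ell$ when $J_A$ is large. In any norm,
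$$\Big\|\frac x{\|x\|}-\frac y{\|y\|}\Big\|\le\frac{2\|x-y\|}{\|x\|}.$$
Apply this to $\sqrt{\lambda_1},\sqrt{\lambda_2}$ in $\ell_2$, or to $\lambda_1,\lambda_2$ in $\ell_1$. It bounds $\Delta_{12}^2$ by $C/n_0$ times the total cost. By Markov's inequality, with probability at least $0.99$,
$$\Delta_{12}^2\le C\vartheta^2k\ell/n_0,\qquad\text{that is,}\qquad D_{12}\le C\theta^2r_0.$$

The offsets have bounded second moments, so $|\lambda_1|\le Cn_0$ with probability at least $0.99$. By Hoeffding's inequality, with probability at least $0.99$ each of the first two terms of (9) is used in at least $k/4$ bins.

Let $t=\min\{|\lambda_1|,|\lambda_3|\}$. In at least $k/4$ bins, a unit with total $t$ has offset $\theta$ and the other of units 1 and 3 has offset $0$. Their probabilities in such a bin are $(z_0+w\theta)^2/t$ and at most $z_0^2/t$. Each such bin contributes at least $\vartheta\ell/(2t)$ to $\Delta_{13}^2$. Hence $D_{13}\ge c\theta r_0$.

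The constants in these bounds on $D_{12}$ and $D_{13}$ are absolute. Choose $\theta$ so that $AC\theta^2<c\theta/2$ and $c\theta\le1/2$. Then (6) holds for all $\alpha\le c\theta r_0/2$. Since $r_0\ge r(J)/3$, this proves (a). ∎

### 3.3 Comparison of two distances

We need a weak form of the container lemma of Braverman et al. (2019), for a measure that need not be uniform. The proof follows the simpler of their two counting arguments. Write $O_v=\{x\in\mathbb R^m:\langle v,x\rangle>0\}$.

**Lemma 7.** *For any countably supported probability measure on $\mathbb R^m$, there is a family $\mathcal C$ of sets with $\log|\mathcal C|\le Cm^3$ such that every $O_v$ is contained in a member of $\mathcal C$ whose measure exceeds that of $O_v$ by at most $0.01$.*

*Proof.* The sets $O_{v'}\setminus O_v$ have VC dimension $O(m)$. By the net theorem (Haussler and Welzl, 1987), some set $\mathcal N$ of at most $Cm^3$ points meets every one of them whose measure exceeds $0.01/m$.

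Given $v$, choose a closed orthant containing it. Consider the vectors $v'$ in this orthant with $\langle v',x\rangle\le0$ for all $x\in\mathcal N\setminus O_v$. They form a pointed polyhedral cone containing $v$. By Carathéodory's theorem, $v$ is a nonnegative combination of at most $m$ generators $v_1,v_2,\dots$ of extreme rays. Thus $O_v\subseteq\bigcup_lO_{v_l}$. Each $O_{v_l}\setminus O_v$ misses $\mathcal N$, so it has measure at most $0.01/m$.

An extreme ray is determined, up to sign, by orthogonality to $m-1$ independent vectors chosen from $\mathcal N$ and the coordinate vectors. There are therefore at most $(Cm^3)^m$ possible rays over all $v$. Let $\mathcal C$ consist of the unions of at most $m$ of the corresponding halfspaces. ∎

**Lemma 8.** *Let $(X_a,Y_a)_{a\le K}$ be independent pairs with values in countable sets. Suppose that each pair has mass function $p(x)p'(y)$ under $\mathbb P_0$ and $p(x)p'(y)(1+h(x,y))$ under $\mathbb P_1$, with the same marginals and $|h|\le\gamma\le1$. Let $F$ be a function of $X$, and let $F',F''$ be functions of $Y$, all with values in $\ell_1^T$ or all in $\ell_2^T$. Then the event $E=\{\|F-F'\|<\|F-F''\|\}$ satisfies*
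$$\mathbb P_1(E)\le\mathbb P_0(E)+0.02+CT^3\sqrt\gamma.$$

*Proof.* We first find an event $E'=\{\xi(X)\in O_{v(Y)}\}$, in dimension $m\le CT^2$, with $E\subseteq E'$ and $\mathbb P_0(E'\setminus E)\le0.01$. In $\ell_2^T$, expanding the squares gives $E'=E$ with $\xi=(F,1)$.

In $\ell_1^T$, cut coordinate axis $l$ at no more than $200T$ quantiles of $F_l$, so that each remaining open interval has probability at most $1/(200T)$. Call the cut points and the open intervals *cells*. Let $\xi$ list $\mathbf 1\{F_l\in I\}$ and $F_l\mathbf 1\{F_l\in I\}$ for every coordinate $l$ and cell $I$.

The function $t\mapsto|t-F_l''|-|t-F_l'|$ is affine on every cell, except possibly the open intervals containing $F_l'$ or $F_l''$. On those intervals, replace it by its upper bound $|F_l'-F_l''|$. Evaluating at $F_l$ and summing over $l$ gives a linear form $\langle v(Y),\xi(X)\rangle$. This form is at least $\|F-F''\|-\|F-F'\|$, with equality unless one of at most $2T$ exceptional intervals is hit. By independence, that has $\mathbb P_0$-probability at most $0.01$.

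Apply Lemma 7 to the law of $\xi(X)$, and let $M=M(Y)\in\mathcal C$ be the container of $O_{v(Y)}$. Then
$$\mathbb P_1(E)\le\mathbb P_1(\xi(X)\in M),\qquad\mathbb P_0(\xi(X)\in M)\le\mathbb P_0(E)+0.02.$$

We bound the mutual information $I(M;X)$ under $\mathbb P_1$ by the standard comparison with an erasure channel (see Polyanskiy and Wu, 2017). The conditional law of $X_a$ given $Y_a$ is at least $(1-\gamma)p$. So $X$ can be generated from $(B,Y_B)$, where $B$ is an independent random set containing each index independently with probability $\gamma$. Since the $Y_a$ are independent, the chain rule gives, for each fixed set $B_0$,
$$I(M;Y_{B_0})\le\sum_{a\in B_0}I(M;Y_a\mid Y_1,\dots,Y_{a-1}).$$
Averaging yields $I(M;X)\le\gamma I(M;Y)\le\gamma\log|\mathcal C|\le C\gamma T^6$. The law of $(M,X)$ under $\mathbb P_0$ is the product of its marginals under $\mathbb P_1$. Pinsker's inequality finishes the proof. ∎

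### 3.4 Proof of the minimax rate

**Theorem 1.** *Under the standing assumptions, let $D$ be Hellinger or total variation distance, and let $\mathcal M$ be $\ell_1^T$ or $\ell_2^T$ with $T\ge\log^2N$. Then*
$$\alpha(\mathcal M,\varepsilon)\asymp r(\log R),\qquad R=2+\min\{k,T,1/\varepsilon\}.$$
*The lower bound holds for every $T\ge1$.*

*Proof of the lower bound.* Take an integer $J=\lceil J_A+C\log R\rceil$ with $C$ large, and suppose that a scheme has error $c_Ar(J)$. Lemmas 4 and 6 give
$$\mathbb P_+\{d_{13}>(1+\varepsilon)d_{12}\}\ge0.96,\qquad\mathbb P_-\{d_{12}>(1+\varepsilon)d_{13}\}\ge0.96.\tag{11}$$
Let $E_+=\{d_{12}<d_{13}\}$ and $E_-=\{d_{13}<d_{12}\}$. These events are disjoint. We obtain a contradiction in each of three cases.

*Case $R=2+k$.* By (8), $TV(\mathbb P_+,\mathbb P_-)\le k\gamma\le1/2$, which contradicts (11). This argument does not involve $\mathcal M$ or $\varepsilon$, so it also proves
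$$\alpha_{\rm met}(\varepsilon)\gtrsim r(\log k).\tag{12}$$

*Case $R=2+T$.* Condition on the maps $\psi_i$, on the set of bins that use the second component of (8), and on all counts outside that set. These variables have the same law under $\mathbb P_+$ and $\mathbb P_-$. Apply Lemma 8 to the remaining bins, with $X$ the counts of unit 1 and $Y$ the counts of units 2 and 3. Both signs have the same reference law $\mathbb P_0$, and $\mathbb P_0(E_+)+\mathbb P_0(E_-)\le1$. Averaging gives
$$\mathbb P_+(E_+)+\mathbb P_-(E_-)\le1.04+CT^3\sqrt\gamma\le1.5,\tag{13}$$
again contradicting (11).

*Case $R=2+1/\varepsilon$.* The square root of the Manhattan metric embeds isometrically in Hilbert space. For either target, (11) therefore gives two squared Hilbert distances, one more than $1+\varepsilon$ times the other. An independent Gaussian projection to dimension $T'=\lceil C/\varepsilon^2\rceil$ preserves both within factors $1\pm\varepsilon/4$, with probability at least $0.99$ (Johnson and Lindenstrauss, 1984). It then preserves their order. After projection, the left side of (13) is at least $1.9$. The preceding case, applied in dimension $T'$, bounds it by $1.5$.

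Thus $\alpha(\mathcal M,\varepsilon)\ge c_Ar(J)\gtrsim r(\log R)$.

*Proof of the upper bound.* Take $L=\max\{1,c\log R\}$ with $c$ small. If $k>nL$, the trivial error $1$ suffices. Otherwise, work on the event of Lemma 3, and let $M^2=e^{CL}\beta^2$ be its bound on the $V_i$. With $\mathbf e_1,\dots,\mathbf e_N$ orthonormal, put
$$y_i=\Big(v_i,\ \sqrt{\max\{M^2-V_i,0\}}\;\mathbf e_i\Big),\qquad\text{so that}\qquad\|y_i-y_j\|^2=2M^2+S_{ij}.$$
This adapts the padding used in inner product search (Bachrach et al., 2014).

The vectors $y_i$ have finitely many possible values. Apply a suitably scaled Gaussian matrix with $T$ rows to their span. By the concentration of sums of squares, or of absolute values, of Gaussian variables, this preserves all pairwise distances in $\ell_2^T$, or in $\ell_1^T$, within factors $1\pm C\sqrt{\log N/T}$. The failure probability is at most $1/(2N)$.

Since $T\ge\log^2N$, the inequality $d_{ij}\le(1+\varepsilon)d_{il}$ now implies
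$$2M^2+S_{ij}\le(1+\varepsilon')^2(2M^2+S_{il}),\qquad\varepsilon'=\varepsilon+CT^{-1/4}.$$
For large $k$ we have $\varepsilon'\le1.1$. Also $\varepsilon'\le CR^{-1/4}$, so our choice of $L$ gives $\varepsilon'M^2\le C\beta^2$. It follows that $\hat\Delta_{ij}\le2.1\hat\Delta_{il}+C\beta$, and hence $\Delta_{ij}\le2.1\Delta_{il}+C\beta$. As $2.1^2<5$, we obtain $D_{ij}\le5D_{il}+Cr(L)$ for both distances. ∎

## 4 Nearest neighbor searching in arbitrary metric spaces

### 4.1 Coupling of independent samples

For mass functions $p_+,p_-$ on a countable set, call $\frac12(p_+\otimes p_++p_-\otimes p_-)$ the *replicate law*. It describes two draws that share one unknown sign.

**Lemma 9.** *Suppose that $\sum_x(\sqrt{p_+(x)}-\sqrt{p_-(x)})^2\le1/8$. Then there is a triple $(X_1,X_2,X_3)$ such that $(X_1,X_2)$ and $(X_3,X_2)$ both have the replicate law, while $X_1$ and $X_3$ are independent.*

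*Proof.* Let $p=(p_++p_-)/2$, and let $g=(p_+-p_-)/(2p)$ on the support of $p$. Then $|g|\le1$ and $\sum pg=0$. The replicate law has density $1+g(x)g(y)$ with respect to $p\otimes p$. Moreover,
$$v:=\sum pg^2\le\sum(\sqrt{p_+}-\sqrt{p_-})^2\le1/8.$$
The set $E=\{|g|\le1/2\}$ therefore has $p(E)\ge1/2$. Define a density with respect to $p^{\otimes3}$ by
$$\big(1+g(x_1)g(x_2)\big)\big(1+g(x_2)g(x_3)\big)-v\,g(x_1)g(x_3)\frac{\mathbf 1_E(x_2)}{p(E)}.$$
If $x_2\in E$, the first term is at least $1/4$ and the subtracted term is at most $1/4$. Otherwise the subtracted term vanishes. So the density is nonnegative. Integrating out $x_3$ or $x_1$ gives the replicate law. Integrating out $x_2$ gives $1+vg(x_1)g(x_3)-vg(x_1)g(x_3)=1$. ∎

By the triangle inequality, independent samples can then be only about twice as far apart as replicates. An accurate scheme must nevertheless increase the embedded distance by a factor $1+\varepsilon$ each time the true distance increases by a factor $A$. The next proof counts how many such steps are possible.

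### 4.2 Proof of the minimax rate

**Theorem 2.** *Under the standing assumptions, for Hellinger and for total variation distance,*
$$\alpha_{\rm met}(\varepsilon)\asymp A^{-(\log2)/\varepsilon}\,r(1)+r(\log k).$$

*Proof of the lower bound.* By (12), only the first term remains, and we may assume $\varepsilon>0$. Let $m$ be the least odd integer with $(1+\varepsilon)^m\ge2$. Then $m\le(\log2)/\varepsilon+3$. We may also assume $A^m\le k^{1/4}$, since otherwise the second term dominates.

We use the paired bins of Paninski (2008). Put $K=\lfloor(k-2)/2\rfloor$ and $n_0=\max\{n,k\}$. Let $z_0=0$ for Hellinger distance and $z_0=\sqrt{n_0/k}$ for total variation, and let $z_1=z_0+1/4$. For $\sigma\in\{+,-\}^K$, the vector $\lambda_\sigma$ gives the $a$th pair of bins the means $(z_0^2,z_1^2)$ or $(z_1^2,z_0^2)$, according to $\sigma_a$. Bin $k-1$ has mean $2n_0$, and any unused bin has mean zero.

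These vectors are admissible and have a common total of order $n_0$. Sign vectors that differ in $h$ places give distributions at distance
$$D_*(h/K)^{b/2},\qquad\text{where }D_*\asymp\sqrt{k/n_0}=r(1)\text{ and }D_*\le1.$$
Consecutive attainable distances differ by at most $D_*/\sqrt K$. The two count distributions of one pair of bins satisfy the hypothesis of Lemma 9, because $2(1-e^{-(z_1-z_0)^2})\le1/8$.

Suppose that a scheme has error $\alpha=D_*A^{-m}/3$. Then $\alpha\ge D_*/\sqrt K$. Set $t_0=0$, and let $t_{j+1}$ be the least attainable distance exceeding $At_j+\alpha$. Since $t_{j+1}\le At_j+2\alpha$, induction shows that these values exist and satisfy
$$t_j\le\alpha(A^j-1)<D_*/3\qquad(j\le m).$$

Draw $\sigma$ uniformly, and let $X$ be Poisson with means $\lambda_\sigma$. For $j<m$, flip a fixed set of signs of $\sigma$ to obtain a distribution at distance $t_j$, and let $Y_j$ be a fresh Poisson vector for those signs. Let $Y_m$ come from an independent uniform sign vector. Its distribution is at distance at least $D_*/3$, except with probability $e^{-K/18}$.

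Take the maps of Lemma 4, and let $(i,i')$ be $(1,3)$ or $(3,1)$. Assign $X$ to unit $i$. Assign $Y_j$ to unit 2 when $j$ is even, and to unit $i'$ when $j$ is odd. Apply Lemma 4 to each triple $(X,Y_j,Y_{j+1})$, conditionally on the signs. Chaining the $m$ inequalities gives
$$d\big(\psi_i(X),\psi_{i'}(Y_m)\big)>2\,d\big(\psi_i(X),\psi_2(Y_0)\big),\tag{14}$$
except with probability $\eta=Cm/\sqrt k+e^{-K/18}$. Since $m\le\log k$, we have $\eta<1/16$ for large $k$.

Given the maps, let $\tau_i(x)$ be a lower quartile of $d(\psi_i(x),\psi_{i'}(Y_m))$. Thus this distance is strictly below $\tau_i(x)$ with probability at most $1/4$, and is at most $\tau_i(x)$ with probability at least $1/4$. The vector $Y_m$ is independent of $X$, $Y_0$ and the maps. So (14) implies
$$\mathbb P\big\{2\,d(\psi_i(X),\psi_2(Y_0))\ge\tau_i(X)\big\}\le4\eta.\tag{15}$$

Now apply Lemma 9 independently in every pair of bins, and draw the remaining counts independently. This gives vectors $X_1,X_2,X_3$, independent of the maps. Both $(X_1,X_2)$ and $(X_3,X_2)$ have the law of $(X,Y_0)$, while $X_1$ and $X_3$ are independent copies of $Y_m$. By (15) and the triangle inequality,
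$$d_{13}\le d_{12}+d_{32}<\max\{\tau_1(X_1),\tau_3(X_3)\}$$
with probability at least $1-8\eta>1/2$. But by independence and the definition of the quartiles, $d_{13}$ lies below this maximum with probability at most $1/4+1/4$. This contradiction proves the lower bound.

*Proof of the upper bound.* A scheme that is valid at one tolerance is valid at all smaller ones. At $\varepsilon=1/\log k$ the second term already dominates, so we may assume $\varepsilon\ge1/\log k$. Take $L=c_1\log k$. As before, we may assume $k\le nL$.

Let $\beta_1=Cr(L)^{1/b}$ be the error bound of Lemma 3, and let $\tilde\Delta_{ij}=\Delta(\hat P_i,\hat P_j)$. Choose $B=Cr(1)^{1/b}$ with a sufficiently large constant. By (2) and Lemma 3, with probability at least $1-1/N$, all pairs satisfy
$$|\tilde\Delta_{ij}-\Delta_{ij}|\le B/20,\qquad|\hat\Delta_{ij}-\Delta_{ij}|\le\beta_1\le B/20.$$
Put $A_1=A^{1/b}\ge\sqrt5$, define $\gamma>0$ by $A_1^\gamma=1+\varepsilon$, and set
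$$u=5B\,2^{-1/\gamma},\qquad f(t)=\min\Big\{2,\ \max\Big\{1,\frac{t-3\beta_1}{u}\Big\}^{\gamma}\Big\}.$$

The points of our space are all possible records $(i,\hat P_i,v_i,V_i)$. The formulas for $\hat\Delta$ and $\tilde\Delta$ apply to any two records. For distinct records define
$$d=\max\{f(\hat\Delta),\ \tilde\Delta/B\}.$$
Any symmetric assignment of values in $[1,2]$ to distinct pairs is a metric, and $\tilde\Delta$ is a pseudometric. Hence $d$ is a metric.

Let $\alpha=(A_1u+4\beta_1)^b$, and suppose that $D_{ij}>AD_{il}+\alpha$. Then $\Delta_{ij}>A_1\Delta_{il}$ and $\Delta_{ij}>A_1u+4\beta_1$. We show that $d_{ij}>(1+\varepsilon)d_{il}$.

If $d_{il}>f(\hat\Delta_{il})$, then $d_{il}=\tilde\Delta_{il}/B>1$. In this case
$$\tilde\Delta_{ij}>A_1(\tilde\Delta_{il}-B/20)-B/20>2\tilde\Delta_{il},$$
which suffices.

Otherwise $d_{il}=f(\hat\Delta_{il})\le2$, and we are done if $\tilde\Delta_{ij}>4B$. In the remaining case $\hat\Delta_{ij}\le5B$, so truncation at 2 does not change $f(\hat\Delta_{ij})$. Since $A_1\ge2$,
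$$\hat\Delta_{ij}-3\beta_1>A_1\max\{u,\ \hat\Delta_{il}-3\beta_1\}.$$
Thus $f(\hat\Delta_{ij})>(1+\varepsilon)f(\hat\Delta_{il})$, as required.

The scheme therefore has error $\alpha$. Finally, $2^{-b/\gamma}=A^{-(\log2)/\log(1+\varepsilon)}\le A^{-(\log2)/\varepsilon}$, so $\alpha$ has the stated order. ∎

## 5 Application to the histogram embedding

On $k$ given bins, the method of Cheng et al. (2021) maps unit $i$ to $(\hat P_i/2)^{1/2}\in\ell_2^k$ for Hellinger distance, and to $\hat P_i/2\in\ell_1^k$ for total variation. By (2) and the triangle inequality, every $\varepsilon$-neighbor $j$ of $i$ satisfies
$$D_{ij}\le(1+\varepsilon)\min_{l\ne i}D_{il}+9\,r(1)$$
with probability at least $1-1/N$. Theorems 1 and 2 show how far this can be improved.

**Corollary.** *Under the standing assumptions, the following hold for both distances.*

1. *Fix $\varepsilon\in(0,1]$. The histogram embedding is minimax optimal among embedding schemes into all metric spaces, up to a factor depending on $A$ and $\varepsilon$. A vanishing error is attainable if and only if $n/k\to\infty$.*
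2. *In $\ell_1^T$ or $\ell_2^T$ with $T\le(\log N)^{O(1)}$, a sufficiently small error $\alpha$ requires $n=\Omega\big(k/(\alpha^2\log\log N)\big)$, even with exact search.*
3. *Let $n\ge k$. The rate $\sqrt{k/(n\log k)}$ is attainable in $\ell_1^T$ or $\ell_2^T$, with $T\ge\log^2N$, if and only if $\min\{T,1/\varepsilon\}\ge k^{\Omega(1)}$. It is attainable in some metric space if and only if*
$$\frac1\varepsilon\ge\frac{\log\log k}{2\log2\,\log A}-O(1).$$

The first statement covers the tolerance $\varepsilon=1$ used by Cheng et al. (2021). At that tolerance, merging bins according to the pooled counts, correcting bias or changing the metric can improve only the constant in the worst-case error. The second statement is relevant to k-d trees, whose performance deteriorates in high dimension on uniform data (Bazzani and Dasgupta, 2026). Keeping the dimension polylogarithmic in $N$ limits the saving in sample size to a factor of order $\log\log N$.

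## 6 Conclusions

We have found the minimax error of nearest neighbor search through embeddings of samples, under the assumptions of Section 2.1. For $n\ge k$, the effective sample size grows like $n\log(1/\varepsilon)$ in Euclidean and Manhattan space of large dimension, and like $ne^{\Theta(1/\varepsilon)}$ in general metric spaces. Both gains stop at $n\log k$.

Several questions remain. The condition $N\ge nk^2$ serves mainly to make the pooled counts uninformative, and we do not know whether they can help when $N$ is small. Other normed spaces, such as $\ell_\infty^T$, may have rates between those of the two theorems. Our lower bounds also leave open methods that first learn a low-dimensional structure from the individual samples of many units. Such methods may do better when the distributions densely sample a manifold.
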